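\documentclass[a4paper,DIV=11]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\mspan}{span}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\per}{per}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of the density theorem \\ for symmetric and antisymmetric kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
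\maketitle

\begin{abstract}
We give a short proof of a theorem of Klus, Gel\ss, N\"uske, and No\'e: the
symmetrized and antisymmetrized versions of a universal kernel approximate all
continuous symmetric and antisymmetric functions, respectively. The
antisymmetrization operator maps the span of the antisymmetrized features onto
the finite expansions in the new kernel, and it annihilates the orthogonal
complement of this span. The sum of these two subspaces is dense, and the theorem
follows. The argument needs no preparatory lemma and does not use the original
hypothesis that the kernel is permutation-invariant. We illustrate it with
Gaussian kernels and their determinant and permanent representations.
\end{abstract}

\section{Introduction}

Many functions that one would like to learn from data have a known behavior
under permutations of their arguments. Fermionic wave functions change sign when
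two particles are exchanged, while bosonic wave functions and functions of sets
remain unchanged. A kernel method can be made to respect such a constraint by
averaging the kernel over permutations, and one then has to show that no
admissible target function is lost. Waegeman et al.~\cite{Waegeman12} proved this
for Kronecker product kernels on pairs of objects, and Pahikkala et
al.~\cite{Pahikkala15} treated general kernels on pairs. For any number of
particles, the result is due to Klus, Gel\ss, N\"uske, and
No\'e~\cite[Propositions~3.8 and~4.5]{Klus21}. They assume that the kernel is
permutation-invariant, use this to reduce a double sum over permutations to a
single sum, and then average an approximating expansion term by term. Under a
related compatibility assumption, Elesedy~\cite{Elesedy21} showed that averaging
over a compact group is an orthogonal projection in the reproducing kernel
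Hilbert space. Approximation results for neural networks can be found
in~\cite{Han19,Hutter20}.

The proof in~\cite{Klus21} is already short. We keep its last step, namely that
averaging does not increase the uniform error, and show that the reduction of the
double sum becomes unnecessary if one averages a different dense subspace. Our
tool, splitting off the orthogonal complement of a family of feature vectors, is
classical. It underlies Aronszajn's restriction theorem~\cite{Aronszajn50} and
the description of a reproducing kernel Hilbert space by a feature
map~\cite[Theorem~4.21]{Steinwart08}. The related principle that kernel sections
and features have the same closed span was established by Micchelli, Xu, and
Zhang~\cite{Micchelli06} using duality. We invoke none of these results. Our
contributions are:
\begin{itemize}
\item We prove the density theorem in a few lines, directly from the reproducing
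property and the definition of the averaged kernel.
\item We show, by the same argument, that permutation invariance is not needed
for any number of particles.
\end{itemize}

Section~\ref{sec:kernels} fixes the notation. The proof is given in
Section~\ref{sec:anti}, where we also discuss non-compact state spaces and
Gaussian kernels. Section~\ref{sec:sym} covers the symmetric case, and
Section~\ref{sec:conclusion} closes with open questions.

\section{Kernels and their function spaces}
\label{sec:kernels}

We recall the standard definitions, see~\cite[Chapter~4]{Steinwart08}. All
functions are real-valued.

\begin{definition}[Kernel and RKHS]
A function $k\colon\X\times\X\to\R$ is a \emph{kernel} if
$k(x,x')=\ip{\phi(x)}{\phi(x')}$ for some map $\phi$ from $\X$ to a Hilbert
space. Its \emph{reproducing kernel Hilbert space} (RKHS) is the unique Hilbert
space $\HH$ of functions on $\X$ in which the sections $k(\cdot,x)$ span a dense
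subspace and $h(x)=\ip{h}{k(\cdot,x)}$ for all $h\in\HH$ and $x\in\X$.
\end{definition}

The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
  |h(x)|\le\sqrt{k(x,x)}\,\norm{h}_{\HH}.
\end{equation}
If $\X$ is compact and $k$ is continuous, convergence in $\HH$ thus implies
uniform convergence. In particular, $\HH$ lies between the span of the sections
and the uniform closure of this span in $C(\X)$.

\begin{definition}[Universal kernel \cite{Steinwart01}]
A continuous kernel on a compact space $\X$ is \emph{universal} if its RKHS is
dense in $C(\X)$ with respect to $\norm{\cdot}_\infty$.
\end{definition}

The only other fact we need is the projection theorem: every linear subspace $V$
of a Hilbert space $\HH$ satisfies $\HH=\overline{V}\oplus V^\perp$, so that
$V+V^\perp$ is dense in $\HH$.

\section{Antisymmetric kernels and their approximation properties}
\label{sec:anti}

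The complete proof is contained in Section~\ref{ssec:main}. The two subsections
after it are complements.

\subsection{Antisymmetric kernels}
\label{ssec:main}

We consider $d$ particles in $\R^n$ and write
$\pi(x)=(x_{\pi(1)},\dots,x_{\pi(d)})$ for $x\in(\R^n)^d$ and $\pi\in S_d$.
Throughout, the state space $\X\subset(\R^n)^d$ is mapped to itself by all
permutations, as the following definitions require. A function $f$ is
\emph{antisymmetric} if $f(\pi(x))=\sgn(\pi)f(x)$ for all $\pi$ and $x$. The
continuous antisymmetric functions form a uniformly closed space $C_a(\X)$. Let
\begin{equation*}
  (\A f)(x)=\frac{1}{d!}\sum_{\pi\in S_d}\sgn(\pi)\,f(\pi(x)).
\end{equation*}
The function $\A f$ is antisymmetric because the sign is multiplicative.
Moreover, $\A$ fixes antisymmetric functions and
$\norm{\A f}_\infty\le\norm{f}_\infty$. Hence $\A$ maps $C(\X)$ continuously onto
$C_a(\X)$.

\begin{definition}[Antisymmetrized kernel \cite{Klus21}]
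For a kernel $k$ on $\X$, let $k_a$ be the result of applying $\A$ to both
arguments:
\begin{equation*}
  k_a(x,x')=\frac{1}{d!^2}\sum_{\pi,\pi'\in S_d}
  \sgn(\pi)\sgn(\pi')\,k\big(\pi(x),\pi'(x')\big).
\end{equation*}
We write $F_a=\mspan\{k_a(\cdot,x)\mid x\in\X\}$ for the space of finite
expansions.
\end{definition}

\begin{theorem}\label{thm:main}
Let $k$ be a universal kernel on the compact set $\X$. Then $k_a$ is a kernel,
and both $F_a$ and the RKHS $\HH_a$ of $k_a$ are dense subspaces of $C_a(\X)$.
\end{theorem}

\begin{proof}
Let $V\subset\HH$ be the span of the functions
$\phi_a(x)=\frac{1}{d!}\sum_{\pi}\sgn(\pi)\,k(\cdot,\pi(x))$, $x\in\X$. The
reproducing property and the definition of $k_a$ read
\begin{equation}\label{eq:key}
  (\A h)(x)=\ip{h}{\phi_a(x)}\quad\text{for }h\in\HH,
  \qquad\qquad
  \A[\phi_a(x)]=k_a(\cdot,x).
\end{equation}
Thus $\A V^\perp=\{0\}$ and $\A V=F_a$. The space $V+V^\perp$ is dense in $\HH$,
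hence in $C(\X)$ by \eqref{eq:cs} and universality. Its image
$\A(V+V^\perp)=F_a$ is therefore dense in $\A\,C(\X)=C_a(\X)$.

By \eqref{eq:key}, the continuous function $k_a(x,x')=\ip{\phi_a(x')}{\phi_a(x)}$
is a kernel, so $\HH_a$ lies between $F_a$ and its uniform closure $C_a(\X)$.
\end{proof}

\begin{remark}
The proof in~\cite{Klus21} applies $\A$ to the dense subspace spanned by the
sections $k(\cdot,x)$. To recognize the image as $F_a$, it needs the identity
\begin{equation}\label{eq:single}
  \A[k(\cdot,x)]=k_a(\cdot,x),
\end{equation}
which is derived in \cite[Lemma~3.7]{Klus21} from the permutation invariance
$k(\pi(x),\pi(x'))=k(x,x')$. The image of $V+V^\perp$, in contrast, can be read
off from the definitions. Unlike in~\cite{Elesedy21}, we also do not have to show
that $\A$ maps $\HH$ into itself or is self-adjoint there.
\end{remark}

The next example shows that the proof does not use \eqref{eq:single} implicitly.

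\begin{example}
Let $\X=[0,1]^2$ and $k(x,x')=\exp\big(-(x_1-x_1')^2-2(x_2-x_2')^2\big)$. This is
a Gaussian kernel in rescaled coordinates and hence universal~\cite{Steinwart01},
so Theorem~\ref{thm:main} applies. However, \eqref{eq:single} fails: we have
$k_a(\cdot,0)=0$, whereas $\A[k(\cdot,0)]$ takes the value
$\frac12(e^{-1}-e^{-2})$ at the point $(1,0)$. \hfill$\triangle$
\end{example}

\subsection{Antisymmetric kernels on non-compact state spaces}

The density theorem is stated in~\cite{Klus21} for bounded $\X$. Since
universality is defined there only for compact $\X$, Theorem~\ref{thm:main}
contains that statement. For completeness, we show that \eqref{eq:key} also
covers non-compact sets. The following identity is an instance
of~\cite[Theorem~4.21]{Steinwart08}, and we include the usual proof.

\begin{lemma}\label{lem:image}
For arbitrary $\X$ and every kernel $k$ on $\X$, we have $\HH_a=\A\HH$.
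Consequently, every antisymmetric function $f$ satisfies
\begin{equation*}
  \inf_{g\in\HH_a}\norm{f-g}_\infty\le\inf_{h\in\HH}\norm{f-h}_\infty.
\end{equation*}
\end{lemma}

\begin{proof}
The identities \eqref{eq:key} hold for every kernel. By the first one, the null
space of $\A$ in $\HH$ is $V^\perp$, so $\A$ maps $\overline V$ bijectively onto
$\A\HH$. Equip $\A\HH$ with the inner product that makes this bijection an
isometry. Then $\A\HH$ is a Hilbert space in which $F_a=\A V$ is dense, and
$\ip{\A v}{k_a(\cdot,x)}=\ip{v}{\phi_a(x)}=(\A v)(x)$ for $v\in\overline V$.
Hence $\A\HH=\HH_a$. The inequality follows from $f-\A h=\A(f-h)$.
\end{proof}

The inequality remains true, for the same reason, if the suprema are taken over
a subset of $\X$ that is closed under permutations. Every compact subset of $\X$
lies in a compact subset of this kind. Thus $\HH_a$ approximates an antisymmetric
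function, uniformly or uniformly on compact sets, whenever $\HH$ does.

\subsection{Antisymmetric Gaussian kernels}

For the Gaussian kernel, one can combine Theorem~\ref{thm:main} with its known
universality. To make this case self-contained as well, we include the standard
Stone--Weierstrass argument, cf.~\cite{Steinwart01,Seto22}, and recover the Slater
determinant of~\cite[Lemma~3.12]{Klus21} along the way. For $\sigma>0$, let
\begin{equation*}
  \kappa(u,v)=e^{-\norm{u-v}^2/(2\sigma^2)},\qquad
  k(x,x')=e^{-\norm{x-x'}^2/(2\sigma^2)}=\prod_{i=1}^d\kappa(x_i,x_i').
\end{equation*}

\begin{proposition}\label{pro:gauss}
For the Gaussian kernel,
$k_a(x,x')=\frac{1}{d!}\det\big[\kappa(x_i,x_j')\big]_{i,j=1}^d$. If $\X$ is
compact, then $F_a$ and $\HH_a$ are dense in $C_a(\X)$.
\end{proposition}

\begin{proof}
By the definition of the determinant, $\phi_a(x')$ is the function
$x\mapsto\frac{1}{d!}\det[\kappa(x_i,x_j')]$. It is antisymmetric and therefore
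equals $\A[\phi_a(x')]=k_a(\cdot,x')$.

Let $\HH$ now be the RKHS of $k$ on all of $(\R^n)^d$. With $w=k(\cdot,0)>0$, we
have $k(x,y)=w(x)\,w(y)\,e^{x^\top y/\sigma^2}$. The functions
$x\mapsto e^{x^\top y/\sigma^2}$, $y\in(\R^n)^d$, span an algebra that contains
the constants and separates points. By the Stone--Weierstrass theorem, it is
dense in $C(\X)$, and it remains dense after multiplication by $w$. The
restriction map $\HH\to C(\X)$ thus has dense range, and it is continuous by
\eqref{eq:cs}. The proof of Theorem~\ref{thm:main} now applies to
$V=\mspan\{\phi_a(x)\mid x\in\X\}\subset\HH$, with $\A h$ read as $\A(h|_\X)$.
\end{proof}

\section{Symmetric kernels and their approximation properties}
\label{sec:sym}

Let $C_s(\X)$ be the space of continuous functions with $f(\pi(x))=f(x)$ for all
$\pi$ and $x$. It is uniformly closed, and the operator
$(\Sy f)(x)=\frac{1}{d!}\sum_{\pi}f(\pi(x))$ maps $C(\X)$ continuously onto it.

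\begin{definition}[Symmetrized kernel \cite{Klus21}]
For a kernel $k$ on $\X$, let
\begin{equation*}
  k_s(x,x')=\frac{1}{d!^2}\sum_{\pi,\pi'\in S_d}k\big(\pi(x),\pi'(x')\big),
  \qquad
  F_s=\mspan\{k_s(\cdot,x)\mid x\in\X\}.
\end{equation*}
\end{definition}

\begin{theorem}
Let $k$ be a universal kernel on the compact set $\X$. Then $k_s$ is a kernel,
and both $F_s$ and the RKHS $\HH_s$ of $k_s$ are dense subspaces of $C_s(\X)$.
\end{theorem}

\begin{proof}
Let $V$ be the span of the functions
$\phi_s(x)=\frac{1}{d!}\sum_\pi k(\cdot,\pi(x))$. Then
$(\Sy h)(x)=\ip{h}{\phi_s(x)}$ and $\Sy[\phi_s(x)]=k_s(\cdot,x)$, so
$F_s=\Sy(V+V^\perp)$ is dense in $\Sy\,C(\X)=C_s(\X)$. As before,
$k_s(x,x')=\ip{\phi_s(x')}{\phi_s(x)}$ is a continuous kernel, and
$F_s\subset\HH_s\subset C_s(\X)$.
\end{proof}

The proofs of Lemma~\ref{lem:image} and Proposition~\ref{pro:gauss} also remain
valid when the signs are deleted. They give $\HH_s=\Sy\HH$ on arbitrary state
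spaces and, for the Gaussian kernel, the density statement together with the
permanent representation $k_s(x,x')=\frac{1}{d!}\per[\kappa(x_i,x_j')]$
of~\cite[Lemma~4.7]{Klus21}.

\begin{remark}
The symmetric group enters only through the ranges of $\A$ and $\Sy$. Let $k$ be
universal on $\X$, let $\mathbb{Y}$ be compact, and let
$\T\colon C(\X)\to C(\mathbb{Y})$ be any bounded linear operator. By
\eqref{eq:cs}, the functional $h\mapsto(\T h)(y)$ is continuous on $\HH$ and
hence represented by a vector $\phi_\T(y)$. For the kernel
$k_\T(y,y')=\ip{\phi_\T(y)}{\phi_\T(y')}$, both identities in \eqref{eq:key} hold
with $\T$ in place of $\A$. Its sections therefore span a dense subspace of the
range of $\T$. This includes antisymmetrization within each particle species and
averaging over a continuous action of a compact group.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We obtained the density theorem for symmetric and antisymmetric kernels by
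applying the averaging operator to the dense subspace $V+V^\perp$. This removes
the reduction of the double sum from the original proof, and with it the
assumption of permutation invariance. That assumption remains useful in
computations, where it lowers the number of terms in a kernel evaluation from
$d!^2$ to $d!$.

Like the original proof, ours is qualitative and does not bound the number of
centers needed for a given accuracy. It would be interesting to know whether
base kernels that are not permutation-invariant, for instance Gaussians with a
different bandwidth for each particle, can lower this number enough to justify
their higher cost.

\end{document}
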